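# Short Proofs of the Lifted Cover Facets of the Cardinality Constrained Knapsack Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Farias and Nemhauser used sequential lifting to obtain three families of facets for the continuous knapsack polytope with nonnegative coefficients and a limit on the number of positive variables. We give short direct proofs for all three under the original hypotheses. For the main family, complementing $K$ variables, where $K$ is the limit, reduces validity to a termwise estimate, and a triangular system of tight points gives the facet. The same estimate shows that the zero knapsack coefficient assumed in the original statement is not needed for validity. When that assumption is kept, the original sufficient condition for a facet is also necessary.

**Keywords:** knapsack polytope, cardinality constraint, lifted cover inequality, facet

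## 1 Introduction

Let $N=\{1,\dots,n\}$, and let $S$ be the set of points $x\in\Re^n$ such that

$$\sum_{j\in N}a_jx_j\le b, \tag{1}$$

$$x \text{ has at most } K \text{ positive components}, \tag{2}$$

$$0\le x_j\le 1,\quad j\in N. \tag{3}$$

The *cardinality constrained knapsack polytope* is $PS=\mathrm{conv}(S)$. Throughout, we make the assumptions of de Farias and Nemhauser [1]:

1. $b>0$ and $b\ge a_1\ge\cdots\ge a_n\ge 0$;
2. $a_1+\cdots+a_K>b$;
3. $K$ is an integer with $2\le K\le n-1$.

Three nontrivial families of facets of $PS$ are established in [1]. The principal one, which supplies the cuts separated in the branch-and-cut experiments there, is given by Proposition 12 (validity) and Theorem 4 (facets). Its proof applies sequential lifting [6] in four stages. It relies on a description of the vertices of $PS$, the greedy solution of continuous knapsack problems, a comparison of lifting orders, and an auxiliary polytope in dimension $n+K-1$. The other two families, Theorems 2 and 3 of [1], require further lifting computations.

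The proofs below use none of these tools and no result of [1]. The key observation is that, after complementing $K$ of the variables, the lifting coefficients split into two parts. One part is accounted for by (1) and the other by (2).

The inequalities are due to [1], and several of our tight points occur there as solutions of lifting problems. Truncating coefficients at the excess of a cover is the idea behind the flow cover inequalities of Padberg, Van Roy, and Wolsey [5]; Remark 1 gives the exact connection. Del Pia, Linderoth, and Zhu [2] treat the related complementarity knapsack polytope by distinguishing cases on the support and listing tight points, and Section 3 is in that style. Disjunctive cuts for cardinality constraints are developed by Kim, Tawarmalani, and Richard [4] and, for $PS$ itself, in Kim's dissertation [3]. I cite the dissertation from memory and have not been able to compare proofs with it. In particular, the two-case validity arguments of Section 3 may have counterparts there.

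For $T\subseteq N$, write $a(T)=\sum_{j\in T}a_j$ and $e_T=\sum_{j\in T}e_j$, where $e_j$ is the $j$th unit vector. Write $t^+=\max\{t,0\}$. A point is *tight* for an inequality if it satisfies it at equality.

Since $0,e_1,\dots,e_n\in S$, the polytope $PS$ has dimension $n$. Hence a valid inequality with a nonzero left-hand side defines a facet if $S$ contains $n$ affinely independent tight points. Call vectors $d^j$, $j\in N$, *triangular* if $N$ can be ordered so that each $d^j$ is nonzero at index $j$ and zero at all later indices. Such vectors are linearly independent, so the points $z+d^j$, $j\in N$, are affinely independent for every $z$.

Section 2 proves the main theorem, and then a converse. Section 3 proves the other two families. Section 4 mentions two remaining questions.

## 2 Lifted Cover Inequalities

In this section we prove Proposition 12 and Theorem 4 of [1]. We begin with the inequality in its original form.

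**Definition** *Let $C\neq\emptyset$, $N_0$, and $N_1$ partition $N$, with $|C|+|N_1|=K$ and $a(C)+a(N_1)>b$. Choose $p\in C$ with $a_p=\min\{a_j:j\in C\}$, and suppose that*

$$\Delta=b-a(C-\{p\})-a(N_1)>0 .$$

*The associated lifted cover inequality is*

$$\sum_{j\in C}a_jx_j+\Delta\sum_{j\in N_0}x_j+\sum_{j\in N_1}\alpha_jx_j\le b+\sum_{j\in N_1}(\alpha_j-a_j), \tag{4}$$

*where*

$$\alpha_j=\begin{cases}\Delta+a_j & \text{if } a_p>\Delta+a_j\\ \max\{a_p,a_j\} & \text{otherwise.}\end{cases} \tag{5}$$

□

Put $B=C\cup N_1$ and $\lambda=a(B)-b$. Then $|B|=K$, $\lambda>0$, and $a_p=\Delta+\lambda$. Formula (5) gives $\alpha_j=a_j$ when applied to $j\in C$, so we use it on all of $B$. It can be written as

$$\alpha_j=\max\bigl\{a_j,\ \Delta+\min\{a_j,\lambda\}\bigr\},\quad j\in B, \tag{6}$$

where the first term attains the maximum if $a_j\ge a_p$, and the second if $a_j<a_p$. The right-hand side of (4) equals $\sum_{j\in B}\alpha_j-\lambda$. Thus (4) is the inequality

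$$\sum_{j\in B}\alpha_j(1-x_j)\ \ge\ \lambda+\Delta\sum_{j\in N_0}x_j. \tag{7}$$

**Proposition 1** *Inequality (4) is valid for $PS$.*

**Proof** Let $x\in S$. Put $Z=\{j\in B:x_j=0\}$, and $w_j=a_j(1-x_j)\ge0$ for $j\in B$. Since $|B|=K$, at most $|Z|$ of the variables indexed by $N_0$ are positive, so

$$|Z|\ge\sum_{j\in N_0}x_j. \tag{8}$$

By (1), $\sum_{j\in B}w_j\ge\lambda$. Therefore

$$\sum_{j\in B}\min\{w_j,\lambda\}\ge\lambda, \tag{9}$$

because either one term equals $\lambda$ or every term equals $w_j$. By (6),

$$\alpha_j(1-x_j)\ge\begin{cases}\min\{w_j,\lambda\}+\Delta & \text{if } j\in Z\\ \min\{w_j,\lambda\} & \text{if } j\in B-Z.\end{cases} \tag{10}$$

Summing (10) over $B$ and applying (8) and (9) gives (7). □

Proposition 12 of [1] is this statement with the added hypothesis that $a_l=0$ for some $l\in N_0$. We need that hypothesis only for the next result, which is Theorem 4 of [1].

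**Theorem 1** *If $a_l=0$ for some $l\in N_0$, and $a_j\le\Delta$ for all $j\in N_0$, then (4) defines a facet of $PS$.*

**Proof** Consider the $n$ points $e_B+d^j$, $j\in N$, where

$$d^j=\begin{cases}-\dfrac{\lambda}{a_j}\,e_j & \text{if } j\in B \text{ and } a_j\ge a_p\\[2mm] e_j-e_p & \text{if } j\in N_0\\[1mm] e_l-e_j-\dfrac{(\lambda-a_j)^+}{a_p}\,e_p & \text{if } j\in B \text{ and } a_j<a_p.\end{cases}$$

They satisfy (3) because $\lambda<a_p$. They satisfy (2) because an index enters the support only when another leaves it. At $e_B$ the left-hand side of (1) is $b+\lambda$. In the three cases, adding $d^j$ lowers it by

$$\lambda,\qquad a_p-a_j\ge\lambda,\qquad a_j+(\lambda-a_j)^+\ge\lambda,$$

respectively. So all $n$ points belong to $S$.

By (6), the left-hand side of (7) at these points is, respectively,

$$\lambda,\qquad a_p=\lambda+\Delta,\qquad \Delta+\min\{a_j,\lambda\}+(\lambda-a_j)^+=\lambda+\Delta,$$

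while $\sum_{i\in N_0}x_i$ is $0$, $1$, and $1$. So all $n$ points are tight. Finally, the $d^j$ are triangular: list $p$ first, then $N_0$, then $B-\{p\}$. □

This completes the proof of the main theorem.

**Example 1** Let $n=6$, $K=4$, and let (1) be

$$9x_1+7x_2+5x_3+2x_4+x_5+0x_6\le19.$$

Take $C=\{1,2\}$, $N_1=\{3,5\}$, and $N_0=\{4,6\}$. Then $p=2$, $\lambda=3$, and $\Delta=4$, and Theorem 1 gives the facet

$$9x_1+7x_2+7x_3+4x_4+5x_5+4x_6\le25.$$

The tight points for $j=1,\dots,6$ are $(\frac23,1,1,0,1,0)$, $(1,\frac47,1,0,1,0)$, $(1,1,0,0,1,1)$, $(1,0,1,1,1,0)$, $(1,\frac57,1,0,0,1)$, and $(1,0,1,0,1,1)$. □

The equality case of Proposition 1 shows that the bound $a_j\le\Delta$ in Theorem 1 is also necessary.

**Proposition 2** *If $a_i>\Delta$ for some $i\in N_0$, then (4) does not define a facet of $PS$.*

**Proof** Suppose that $x\in S$ is tight and $x_i>0$. Then (8), (9), and (10) hold at equality. Equality in (8) forces $x_i=1$, so (1) gives

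$$\sum_{j\in B}w_j\ge\lambda+a_i>\lambda+\Delta.$$

Equality in (9) now requires that $w_k>\lambda$ for some $k\in B$, and that every other $w_j$ is zero. Hence $\alpha_k(1-x_k)\ge w_k>\lambda+\Delta$, which contradicts equality in (10).

Thus the face defined by (4) lies in the hyperplane $x_i=0$. This differs from the hyperplane of (4), since $a_p>0$, so the face has dimension at most $n-2$. □

**Remark 1** Model (2) by 0-1 variables $y_j$ with $x_j\le y_j$ and $\sum_{j\in N}y_j\le K$. The flow cover inequality [5] for $B$ can be written as

$$\sum_{j\in B}a_j(y_j-x_j)+\sum_{j\in B}\min\{a_j,\lambda\}(1-y_j)\ge\lambda .$$

Write $1-x_j=(y_j-x_j)+(1-y_j)$ and use (6). The left-hand side of (7) is then at least $\lambda+\Delta\sum_{j\in B}(1-y_j)$, and $\sum_{j\in B}(1-y_j)\ge\sum_{j\in N_0}x_j$. So (4) follows from a single flow cover inequality and the LP relaxation of the 0-1 model. □

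## 3 Two Further Families of Facets

In this section we prove Theorems 2 and 3 of [1]. Both inequalities have coefficients $\pi_j=\max\{a_j,\Delta\}$, where now $\Delta=b-a(U)$ for a set $U$ of $K-1$ indices. In the first, $U$ indexes the largest knapsack coefficients, and in the second, the smallest. We write $\pi x=\sum_{j\in N}\pi_jx_j$.

**Theorem 2** *Let $U=\{1,\dots,K-1\}$ and $\Delta=b-a(U)$. Then*

$$\sum_{j\in N}\max\{a_j,\Delta\}\,x_j\le b \tag{11}$$

*defines a facet of $PS$.*

**Proof** By Assumption 2, $a_K>\Delta$, so $\pi_j=a_j$ for $j\le K$. Let $x\in S$. If $x_j=0$ whenever $a_j<\Delta$, then (11) at $x$ is just (1). Otherwise, one positive variable has coefficient $\Delta$, and the others, at most $K-1$ in number, contribute at most $a(U)$. Then $\pi x\le\Delta+a(U)=b$. So (11) is valid.

Since $\pi_j\ge a_j$ for all $j$, every tight point that satisfies (2) and (3) belongs to $S$. The points

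$$x^i=\frac{b}{a(U)+\pi_i}\,e_{U\cup\{i\}},\quad i=K,\dots,n,$$

are of this kind, because $a(U)+\pi_i\ge b$. The first $K$ components of $x^K$ lie strictly between $0$ and $1$. Hence, for small $\epsilon>0$, the points

$$x^K+\epsilon(a_1e_j-a_je_1),\quad j=2,\dots,K,$$

are also of this kind. As $a_1>0$, these $K-1$ points and $x^K$ are affinely independent. For each $i>K$, the point $x^i$ is the only one of the $n$ points with a nonzero $i$th component. So all $n$ are affinely independent. □

**Theorem 3** *Let $U=\{n-K+2,\dots,n\}$ and $\Delta=b-a(U)$. If $\Delta>0$ and $\sum_{j=n-K}^{n-1}a_j\le b$, then*

$$\sum_{j\in N}\max\{a_j,\Delta\}\,x_j\le K\Delta \tag{12}$$

*defines a facet of $PS$.*

**Proof** Put $q=n-K$ and $r=n-K+1$. The second hypothesis says that $a_q+a_r-a_n\le\Delta$. Since $a_r\ge a_n$, it follows that $a_j\le\Delta$, and so $\pi_j=\Delta$, for all $j\ge q$.

Let $x\in S$. If $x_j=0$ whenever $a_j>\Delta$, then $\pi x=\Delta\sum_{j\in N}x_j\le K\Delta$. Otherwise, at most $K-1$ positive variables have $a_j\le\Delta$. Since $U$ indexes the $K-1$ smallest coefficients,

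$$\pi x=\sum_{j\in N}a_jx_j+\sum_{j\in N}(\Delta-a_j)^+x_j\le b+\sum_{j\in U}(\Delta-a_j)=K\Delta .$$

So (12) is valid. Now consider the points $e_U+d^j$, $j\in N$, where

$$d^j=\begin{cases}(\Delta/\pi_j)\,e_j & \text{if } j\notin U\\ e_q+e_r-e_j & \text{if } j\in U.\end{cases}$$

They satisfy (2) and (3). Adding $d^j$ to $e_U$ raises the left-hand side of (1) from $b-\Delta$ by at most $\Delta$. It raises the left-hand side of (12) from $(K-1)\Delta$ by exactly $\Delta$. So the points belong to $S$ and are tight. The $d^j$ are triangular when $N-U$ is listed before $U$. □

Theorem 3 of [1] also assumes $a_1>\Delta$. Since $\pi_j=\Delta$ for $j\ge n-K$, inequality (12) is then exactly the inequality stated there.

**Example 2** (The data are those of Example 3 of [1].) Let $n=4$, $K=2$, and let (1) be $6x_1+3x_2+2x_3+x_4\le6$. Theorem 3 gives the facet

$$6x_1+5x_2+5x_3+5x_4\le10.$$

With $C=\{1\}$ and $N_1=\{4\}$, we have $\Delta=5$, and (4) is $6x_1+5x_2+5x_3+6x_4\le11$. This is the sum of the facet above and $x_4\le1$, so it does not define a facet, although $a_j\le\Delta$ on $N_0$. Thus the hypothesis $a_l=0$ cannot simply be deleted from Theorem 1. □

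## 4 Further Research

When $N_0$ contains an index with a zero knapsack coefficient, Theorem 1 and Proposition 2 determine exactly when (4) defines a facet. Two questions are not addressed here:

- What is the best strengthening of (4) when all coefficients indexed by $N_0$ are positive, as in Example 2?
- By (6) and (7), inequality (4) depends only on the $K$-element set $B$ and the index $p$. Does this form lead to better separation routines?
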